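# Understanding Adam through the Next Gradient: A Short Proof of Margin Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the $\mathcal O(1/\sqrt t)$ guarantee on the $\ell_\infty$-margin of full-batch Adam from *Understanding Adam through the Lens of Duality*. A one-step induction shows that each Adam update is aligned with the gradient at the *next* iterate. Concavity then forces the smooth margin to grow by a fixed amount at every step. The argument needs no duality, mirror descent, second-order expansion or warm start, and it controls both moving averages with one quantity. It proves the formal version of the theorem under the same hypotheses and with a smaller error term.

## 1 Introduction

Adam (Kingma & Ba, 2015) divides a moving average of past gradients by their moving root mean square. With full-batch gradients $g_s=\nabla\widehat{\mathcal R}(w_s)$, it takes the steps

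$$w_{s+1}=w_s-\eta u_s,\qquad u_{sj}:=\frac{\frac{1-\beta_1}{1-\beta_1^{s+1}}\sum_{k=0}^s\beta_1^{s-k}g_{kj}}{\sqrt{\frac{1-\beta_2}{1-\beta_2^{s+1}}\sum_{k=0}^s\beta_2^{s-k}g_{kj}^2}+\epsilon}.\tag{1}$$

On separable logistic regression, Adam favors large $\ell_\infty$-margins when $\epsilon=0$. Zhang et al. (2024) proved this with rate $\widetilde{\mathcal O}(t^{-1/3})$. The paper named in the abstract (Anonymous, n.d.), called *the source* below, gives the rate $\mathcal O(t^{-1/2})$ toward a $\sqrt{(1-\beta_2)/(1-\beta_1)}$ fraction of the best margin. It also allows $\epsilon>0$ until the gradient becomes small.

The source states this result twice, as Theorem 3 in its main text and as Theorem 29 alongside the proof. The first statement omits the dependence on the sample size and is false as printed (Appendix C). Our target is therefore Theorem 29.

**Contribution.** We prove that theorem over its whole parameter range. The original proof rests on thirteen auxiliary statements (numbered 7, 9–16 and 18–21 there) and on a smoothness bound for the smooth margin. Three changes remove most of this work.

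- **Compare with the next gradient.** Concavity bounds the gain in a step from below using the gradient at the end of that step. No second-order term arises, so conjugates, Bregman divergences and smoothness bounds are unnecessary.
- **Measure one error.** We measure the distance from the gradient history to the next gradient in the seminorm given by Adam's denominator. The inequality that bounds Adam's step size also shows that this distance controls the numerator's error.
- **Use a contraction.** Each step multiplies this distance by at most $\sqrt{\beta_2}$ and adds the latest change in the gradient. This replaces the power series and integral estimates used for the two moving averages.

Section 2 fixes notation, Section 3 presents the three lemmas, and Section 4 proves the theorem. Sections 5 and 6 discuss earlier work and open problems.

## 2 Preliminaries

**Notation and Assumptions.** For labeled examples $(x_i,y_i)_{i=1}^n$, put $z_i:=y_ix_i\in\mathbb R^d$. The loss, empirical risk and *smooth margin* are

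$$\ell(r):=\ln(1+e^{-r}),\qquad \widehat{\mathcal R}(w):=\frac1n\sum_{i=1}^n\ell(\langle z_i,w\rangle),\qquad \Psi(w):=\ell^{-1}\big(n\widehat{\mathcal R}(w)\big).$$

The source writes $\psi(Zw)$ for $\Psi(w)$. Throughout, $w_0=0$, $\eta>0$, $0\le\beta_1\le\beta_2<1$ and $0\le\epsilon\le1$. In eq. (1) we read $0^0=1$ and $0/0=0$. We abbreviate

$$C:=\sqrt{\frac{1-\beta_1}{1-\beta_2}}\ge1,\qquad \rho:=\sqrt{\beta_2}.$$

**Assumption 1.** *Every $\|z_i\|_1\le1$, and $\gamma:=\max_{\|u\|_\infty\le1}\min_i\langle z_i,u\rangle$ is positive.*

Let $\bar u$ attain this maximum. Note that $\gamma\le1$.

## 3 Smooth Margin and Gradient Alignment

**The loss.** We need two known facts about logistic regression. Both are proved here in full.

**Lemma 1.** *Under Assumption 1, $\Psi$ is concave, $\Psi(w)\le\min_i\langle z_i,w\rangle$, and $\Psi(0)>-n\ln2$. Moreover, $-\nabla\Psi(w)$ is a positive multiple of $\nabla\widehat{\mathcal R}(w)$, and $\|\nabla\Psi(w)\|_1\ge\gamma$.*

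*Proof.* Put $z_S:=\sum_{i\in S}z_i$. Since $\ell^{-1}(L)=-\ln(e^L-1)$,

$$\Psi(w)=-\ln\Big(\prod_{i=1}^n\big(1+e^{-\langle z_i,w\rangle}\big)-1\Big)=-\ln\sum_{\emptyset\ne S\subseteq[n]}e^{-\langle z_S,w\rangle}.\tag{2}$$

This is a negated log-sum-exp with $2^n-1$ terms, including the singletons, which gives the first three claims. The chain rule gives the fourth, as $\ell'<0$. Finally, $\nabla\Psi(w)$ is a convex combination of the $z_S$, and each has $\langle z_S,\bar u\rangle\ge\gamma$. Hence $\|\nabla\Psi(w)\|_1\ge\langle\nabla\Psi(w),\bar u\rangle\ge\gamma$. $\square$

The second fact is that a short step changes the gradient by a small *relative* amount.

**Lemma 2.** *Under Assumption 1, if $\|w'-w\|_\infty\le\theta\le1$, then*

$$\|\nabla\widehat{\mathcal R}(w')-\nabla\widehat{\mathcal R}(w)\|_1\le\frac{2\theta}{\gamma}\|\nabla\widehat{\mathcal R}(w)\|_1.$$

**The optimizer.** The next lemma contains everything we use about Adam. It concerns an arbitrary sequence of vectors and involves no loss function.

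**Lemma 3.** *Let $g_0,\dots,g_t\in\mathbb R^d$, and define $u_s$ by eq. (1).*

1. *For every $s$, $\|u_s\|_\infty\le C$.*
2. *Suppose $\|g_{s+1}-g_s\|_1\le\delta\|g_{s+1}\|_1$ for all $s<t$, where $0\le\delta\le(1-\rho)/2$. Then for all $s<t$,*

$$\langle g_{s+1},u_s\rangle\ge\Big(1-\frac{4C\delta}{1-\rho}\Big)\|g_{s+1}\|_1-d\epsilon.$$

On a slowly changing sequence, then, Adam does almost as well as the sign of the gradient it is about to see. Its averages already lag behind the current gradient, so looking one step ahead adds no new kind of error. Appendix B proves Lemmas 2 and 3.

## 4 Margin Maximization with Full-Batch Adam

Theorem 4 treats a general constant step size. Corollary 5 specializes it to the source's Theorem 29.

**Theorem 4.** *Suppose Assumption 1 holds, the iterates follow eq. (1), and $\|g_s\|_1\ge d\sqrt\epsilon$ for all $s<t$, where $t\ge1$. If*

$$\mu:=\gamma(1-\sqrt\epsilon)-\frac{10C^2\eta}{1-\rho}\ge0,$$

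*then $\Psi(w_{s+1})\ge\Psi(w_s)+\eta\mu$ for all $s<t$. Consequently,*

$$\frac{\Psi(w_t)}{\|w_t\|_\infty}\ge\frac1C\Big(\mu-\frac{n\ln2}{\eta t}\Big)\tag{3}$$

*whenever the right side is nonnegative.*

**Corollary 5.** *Suppose Assumption 1 holds, the iterates follow eq. (1) with $\eta=1/\sqrt t$, and*

$$t\ge\frac{4096\,C^4n^2}{\gamma^2(1-\rho)^2},\qquad \min_{s<t}\|g_s\|_1\ge d\sqrt\epsilon.$$

*Then*

$$\frac{\Psi(w_t)}{\|w_t\|_\infty}\ \ge\ \frac{\gamma(1-\sqrt\epsilon)}{C}-\Big(\frac{10C}{1-\rho}+\frac{n\ln2}{C}\Big)\frac1{\sqrt t}\ \ge\ \frac{\gamma(1-\sqrt\epsilon)}{C}-\frac{24C^2n}{(1-\rho)^2\sqrt t}.\tag{4}$$

Three remarks precede the proofs.

1. The last expression in eq. (4) is the source's bound. In the middle expression, the costs of sample size and momentum add rather than multiply, and $1-\rho$ appears only to the first power.
2. By Lemma 1, the same bounds hold for the margin $\min_i\langle z_i,w_t\rangle/\|w_t\|_\infty$.
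3. When $\epsilon=0$, the gradient condition is automatic. If also $\beta_1=\beta_2$, the bound is $\gamma-\mathcal O(1/\sqrt t)$. SignGD is the case $\beta_1=\beta_2=\epsilon=0$.

*Proof of Theorem 4.* Set $\delta:=2C\eta/\gamma$. From $\mu\ge0$ we get $C\eta\le1$ and $\delta\le(1-\rho)/5$. Each step has $\ell_\infty$-length at most $C\eta$ by Lemma 3(1). Lemma 2, with $w=w_{s+1}$ and $w'=w_s$, therefore gives

$$\|g_{s+1}-g_s\|_1\le\delta\|g_{s+1}\|_1.$$

For $s<t$, this and the gradient condition yield $d\epsilon\le\sqrt\epsilon\,\|g_s\|_1\le(\sqrt\epsilon+\delta)\|g_{s+1}\|_1$. By Lemma 3(2),

$$\langle g_{s+1},u_s\rangle\ge\Big(1-\sqrt\epsilon-\frac{5C\delta}{1-\rho}\Big)\|g_{s+1}\|_1=\frac\mu\gamma\|g_{s+1}\|_1.$$

This inequality remains true when $g_{s+1}$ is replaced by its positive multiple $-\nabla\Psi(w_{s+1})$. Concavity and the gradient bound of Lemma 1 now give

$$\Psi(w_{s+1})-\Psi(w_s)\ge\eta\langle-\nabla\Psi(w_{s+1}),u_s\rangle\ge\frac{\eta\mu}{\gamma}\|\nabla\Psi(w_{s+1})\|_1\ge\eta\mu.$$

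Summing, $\Psi(w_t)>\eta\mu t-n\ln2$. If the right side of eq. (3) is nonnegative, then $\Psi(w_t)>0$, so $w_t\ne0$. Dividing by $\|w_t\|_\infty\le C\eta t$ proves eq. (3). $\square$

*Proof of Corollary 5.* Since $g_0=-\frac1{2n}\sum_iz_i$, the gradient condition forces $\sqrt\epsilon\le1/2$. The lower bound on $t$ then gives

$$\mu-\frac{n\ln2}{\eta t}\ge\frac\gamma2-\frac{11C^2n}{(1-\rho)\sqrt t}\ge\frac\gamma2-\frac{11\gamma}{64}>0.$$

Thus eq. (3) applies, and it is the first inequality in eq. (4). The second holds because $C$, $n$ and $1/(1-\rho)$ are all at least $1$. $\square$

## 5 Further Related Work

**Implicit bias of Adam.** Zhang et al. (2024) obtain margin bounds by comparing Adam with sign descent, using the multiplicative stability of the logistic weights. We keep both ideas. Lemma 2 is a form of the second, which is related to the self-concordance property of Bach (2010). Fan et al. (2025) extend this approach to multiclass data.

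The closest proofs are those of the source and of Fan & Szepesvári (2026). Both track the two moments separately and compare Adam with the softened sign $g_{sj}/(|g_{sj}|+\epsilon)$ of the current gradient. The source then applies mirror descent, while Fan and Szepesvári use a Taylor expansion after a burn-in period. We take the softened sign from these works, and the Jensen argument for $\|u_s\|_\infty\le C$ from the source's Lemma 7. The estimate that charges $d\epsilon$ to the stability constant also appears in Fan & Szepesvári (2026). They further quantify Adam's later move toward the Euclidean margin, which is outside our scope.

Contracting recursions for the error of a first-moment average are standard; see Cutkosky & Mehta (2020). Our addition is to run one such recursion in Adam's own seminorm, centered at the next gradient. It then accounts for both moments and for the discretization error.

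**Smooth margins.** The potential $\Psi$ is used by Lyu & Li (2020) and Ji & Telgarsky (2021). The latter use its concavity, a lower bound on its gradient, and the final division by a norm bound. The next gradient also occurs in their mirror descent identity and in the source's, accompanied by a Bregman term that is then estimated through strong convexity. Lemma 3 makes that estimate unnecessary.

## 6 Concluding Remarks and Open Problems

The factor $1/C$ in front of $\gamma$ enters only through $\|w_t\|_\infty\le C\eta t$. Sharper norm bounds are known, at the price of a dependence on the initial gradient or on $\ln(1/\epsilon)$ (Xie & Li, 2024; Zhang et al., 2024; Fan & Szepesvári, 2026). Can the factor be removed at $\epsilon=0$ with no such dependence?

The source's results on Normalized GD and on minibatch Adam are separate statements and are not treated here. Minibatch gradients need not change slowly, so an extension to that setting would require a version of Lemma 3 that tolerates noise.

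## References

Anonymous. Understanding Adam through the lens of duality: A unified theory of normalized gradient methods. Manuscript, n.d.

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

C. Fan, M. Schmidt, and C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. *NeurIPS*, 2025. arXiv:2502.04664.

C. Fan and C. Szepesvári. On the two faces of Adam in separable linear classification. arXiv:2609.33904, 2026.

Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021. arXiv:1906.04540.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020. arXiv:1906.05890.

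S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. *ICML*, 2024.

C. Zhang, D. Zou, and Y. Cao. The implicit bias of Adam on separable data. *NeurIPS*, 2024. arXiv:2406.10650.

## A Organization

Appendix B proves Lemmas 2 and 3, which completes the argument. Appendix C examines the main-text statement of the source's theorem and is not needed for Corollary 5.

## B Technical Lemmas

*Proof of Lemma 2.* Write $\nabla\widehat{\mathcal R}(w)=-\frac1n\sum_iq_iz_i$ with $q_i:=1/(1+e^{\langle z_i,w\rangle})$, and define $q_i'$ likewise at $w'$. Since $|\langle z_i,w'-w\rangle|\le\theta$, the ratio $q_i'/q_i$ lies in $[e^{-\theta},e^\theta]$. As $\theta\le1$, this gives $|q_i'-q_i|\le2\theta q_i$. Therefore

$$\|\nabla\widehat{\mathcal R}(w')-\nabla\widehat{\mathcal R}(w)\|_1\le\frac{2\theta}n\sum_iq_i\le\frac{2\theta}\gamma\langle-\nabla\widehat{\mathcal R}(w),\bar u\rangle\le\frac{2\theta}\gamma\|\nabla\widehat{\mathcal R}(w)\|_1.\qquad\square$$

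*Proof of Lemma 3.* For $0\le k\le s$, let

$$a_{s,k}:=\frac{(1-\beta_1)\beta_1^{s-k}}{1-\beta_1^{s+1}},\qquad b_{s,k}:=\frac{(1-\beta_2)\beta_2^{s-k}}{1-\beta_2^{s+1}}.$$

Each family sums to one over $k$. For a real sequence $x$, define the linear form $M_s$ and the seminorm $N_s$ by

$$M_s(x):=\sum_{k\le s}a_{s,k}x_k,\qquad N_s(x):=\Big(\sum_{k\le s}b_{s,k}x_k^2\Big)^{1/2}.$$

We identify a scalar $y$ with the constant sequence, so $M_s(y)=y$ and $N_s(y)=|y|$. With $g^j:=(g_{kj})_k$ denoting the history of coordinate $j$, eq. (1) reads $u_{sj}=M_s(g^j)/(N_s(g^j)+\epsilon)$.

**Bounded steps.** Since $\beta_1\le\beta_2$, we have $a_{s,k}\le C^2b_{s,k}$. Jensen's inequality gives, for every $x$,

$$|M_s(x)|\le\Big(\sum_{k\le s}a_{s,k}x_k^2\Big)^{1/2}\le CN_s(x).\tag{5}$$

This proves part 1.

**One error term.** Fix $s<t$ and $j$, and write $x=g^j$, $y=g_{s+1,j}$ and $u=u_{sj}$. We have $(N_s(x)+\epsilon)u=M_s(x)$, which by eq. (5) holds even if the denominator vanishes. Hence

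$$(|y|+\epsilon)u-y=M_s(x-y)+\big(|y|-N_s(x)\big)u.$$

Each term on the right has absolute value at most $CN_s(x-y)$. For the first, use eq. (5). For the second, use $|u|\le C$ and the reverse triangle inequality. If $y\ne0$, multiplying by $y/(|y|+\epsilon)\in[-1,1]$ gives

$$yu\ge\frac{y^2}{|y|+\epsilon}-2CN_s(x-y)\ge|y|-\epsilon-2CN_s(x-y).$$

The resulting bound on $yu$ is trivial if $y=0$. Summing over $j$,

$$\langle g_{s+1},u_s\rangle\ge\|g_{s+1}\|_1-d\epsilon-2CD_s,\qquad D_s:=\sum_jN_s(g^j-g_{s+1,j}).\tag{6}$$

**Contraction.** Put $\lambda:=2\delta/(1-\rho)\le1$. We show by induction that $D_s\le\lambda\|g_{s+1}\|_1$. Together with eq. (6), this proves part 2.

For $s=0$, we have $D_0=\|g_1-g_0\|_1\le\lambda\|g_1\|_1$. For $s\ge1$, the sequence $g^j-g_{sj}$ vanishes at index $s$, and $b_{s,k}\le\beta_2b_{s-1,k}$ for $k<s$. Thus $N_s(g^j-g_{sj})\le\rho N_{s-1}(g^j-g_{sj})$, and the triangle inequality gives

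$$D_s\le\rho D_{s-1}+\|g_{s+1}-g_s\|_1.$$

By the induction hypothesis and $\|g_s\|_1\le(1+\delta)\|g_{s+1}\|_1$,

$$D_s\le\big(\rho\lambda(1+\delta)+\delta\big)\|g_{s+1}\|_1\le(\rho\lambda+2\delta)\|g_{s+1}\|_1=\lambda\|g_{s+1}\|_1.\qquad\square$$

## C The Main-Text Version of the Theorem

The source's Theorem 3 takes $\eta=\gamma(1-\rho)^2/(24C^2\sqrt t)$. Under the condition $\|g_t\|_1\ge d\sqrt\epsilon$, it asserts

$$\frac{\Psi(w_t)}{\|w_t\|_\infty}\ge\frac{\gamma(1-\sqrt\epsilon)}C-\frac{24C^3}{\gamma(1-\rho)^2\sqrt t}.\tag{7}$$

**Proposition 6.** *With this step size, eq. (7) can fail at any given $t\ge1$, even if $\|g_s\|_1\ge d\sqrt\epsilon$ for all $s\le t$. On the other hand, if Assumption 1 holds and $\|g_s\|_1\ge d\sqrt\epsilon$ for all $s<t$, then*

$$\frac{\Psi(w_t)}{\|w_t\|_\infty}\ge\frac{\gamma(1-\sqrt\epsilon)}C-\frac{18Cn}{\gamma(1-\rho)^2\sqrt t}$$

*whenever the right side is nonnegative.*

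*Proof.* Take $d=1$ and $z_1=\dots=z_n=1$, so that $\gamma=1$ and $\widehat{\mathcal R}=\ell$. Let $\epsilon=(1+e^{C\eta t})^{-2}$. For $s\le t$ we have $|w_s|\le C\eta t$, and hence $|g_s|=1/(1+e^{w_s})\ge\sqrt\epsilon$. The iterates do not depend on $n$, and $w_t>0$ because every gradient is negative. Keeping only the singletons in eq. (2) gives $\Psi(w_t)\le w_t-\ln n$. As $n\to\infty$, the left side of eq. (7) tends to $-\infty$ while the right side stays fixed.

For the second claim, substitute the step size into eq. (3). The amount subtracted from $\gamma(1-\sqrt\epsilon)/C$ is

$$\Big(\frac{10\gamma(1-\rho)}{24C}+\frac{24Cn\ln2}{\gamma(1-\rho)^2}\Big)\frac1{\sqrt t}\le\frac{18Cn}{\gamma(1-\rho)^2\sqrt t}.\qquad\square$$
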